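# Minimum Cost Seed Selection for Competitive Influence Maximization: Conditional Lower Bounds and a Threshold for Almost Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimum cost seed selection asks for a cheapest set of users whose influence reaches a threshold while competitors spread through the same network. On a network with $n$ nodes and total size $M$, reverse sampling solves it approximately in roughly quadratic time. Influence maximization with unit costs and no competitor now takes nearly linear time. This paper asks whether the competitive problem can be solved as quickly. Under the All-Nodes $k$-Cycle hypothesis it needs time $M^{3/2-o(1)}$, even against one competitor seed, and even if cost and threshold may both be missed by any subpolynomial factor. With integer edge delays the bound becomes $M^{2-o(1)}$, which matches reverse sampling. The $k$-Cycle hypothesis gives $M^{5/4-o(1)}$ without delays. On the positive side, suppose that diffusion is counted for $T$ steps and that all propagation probabilities are at least $w_0\le 1/2$. If $T\log(1/w_0)=o(\log n)$, a new estimator attains the guarantee of the exact greedy algorithm, up to any fixed accuracy, in time $M^{1+o(1)}$ for arbitrary costs and thresholds. If $T\ge 8$ and $T\log(1/w_0)=\Omega(\log n)$, no combinatorial algorithm does so, under the combinatorial Boolean matrix multiplication hypothesis.**

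***Index Terms*—Competitive influence maximization, minimum cost seed selection, reverse influence sampling, fine-grained complexity.**

## I. Introduction

A company entering a contested market wants to win a given number of customers while paying as little as possible for its initial adopters. Under the competitive independent cascade model, this is the minimum cost seed selection problem [1], [2]. Its objective is submodular, so the greedy algorithm gives a logarithmic approximation. The difficulty lies in estimating the marginal gains that the greedy algorithm needs.

Hong, Qian and Tang [1] estimate them with competitive reverse reachable (CRR) sets. Their algorithm is fast in experiments. However, their analysis asks for about $n\log n$ sets, and generating one set may require reading the whole network, so the worst-case cost is quadratic. For unit costs and no competitor, the line of work started by Borgs et al. [3] recently reached nearly linear time for every budget [4], [5]. Can the problem of [1], which has both costs and competitors, be solved that fast?

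We show that, under hypotheses from fine-grained complexity, it cannot. We also identify a range of parameters in which it can. Write $M$ for the number of nodes plus edges. The contributions are as follows.

1) **Superlinear lower bounds.** Under the All-Nodes $k$-Cycle hypothesis [6], the problem needs time $M^{3/2-o(1)}$, even with very weak guarantees on cost and influence. Reverse sampling has the optimal exponent on sparse instances with a single-node optimum and threshold $n^\beta$, $1/2\le\beta<1$. With integer edge delays, the bound is $M^{2-o(1)}$ and is tight. The $k$-Cycle hypothesis [7] gives $M^{5/4-o(1)}$ without delays.

2) **An estimator that beats independent sampling.** For horizon $T$ and probabilities at least $w_0\le1/2$, we represent $n$ CRR sets implicitly by recombining a small stock of random subgraphs. This gives influence $(1-\eta)\mu$ at cost $(1+\varepsilon)(1+\ln(1/\eta))\mathrm{OPT}$, where $\mu$ is the threshold and OPT the optimal cost. For fixed $\varepsilon,\eta$, the time is $M^{1+o(1)}$ whenever $T\log(1/w_0)=o(\log n)$.

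3) **Sharpness of this condition.** If $T\ge8$ and $T\log(1/w_0)=\Omega(\log n)$, combinatorial algorithms need time $M^{1+\Omega(1)}$ under the combinatorial Boolean matrix multiplication (BMM) hypothesis [8]. With unrestricted probabilities, they need $M^{4/3-o(1)}$ even if every cascade ends within eight steps.

Section II discusses earlier work and Section III fixes the model. Section IV describes the algorithm, which Section V analyzes. Section VI proves the lower bounds, and Section VII concludes. The study is theoretical and contains no experiments.

## II. Related Work

Kempe, Kleinberg and Tardos [9] introduced the submodular approach to influence maximization. Early competitive models appear in [10], [11]. The distance-based model of [11] allows edge lengths, as our variant with delays does. The model used here is from [2]. For seed minimization with exact influence values, the greedy algorithm reaches influence $(1-\eta)\mu$ at cost $(1+\ln(1/\eta))\mathrm{OPT}$ [12].

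Reverse sampling was adapted to competition by Lin and Lui [13] for a cardinality budget, and by [1] for minimum cost. The nearly linear algorithms of Seddighin [4] and Zhang [5] assume unit costs and no competitor. Sadeh, Cohen and Kaplan [14] use a bounded horizon to reduce the number of simulations, also without competition.

On the negative side, [3] proves a linear lower bound, and Peng [15] proves conditional lower bounds for dynamically changing networks. We know of no earlier superlinear time lower bound for obtaining the greedy guarantee in a static competitive network.

Several ingredients below are borrowed. The path with weighted detours in Section VI adapts a reduction for replacement paths [8]. The estimator combines the idea of color coding [16] with the recombination used in product-form estimators [17], and uses Cohen's reachability sketches [18] and hypercontractivity [19]. The selection routine is a variant of threshold greedy [20] and of low-adaptivity submodular maximization [21].

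## III. Problem Definition and Notations

The input is a directed graph with $n$ nodes and $m$ edges, possibly parallel, together with probabilities $w(e)$, costs $c(v)>0$, competitor seed sets $I_1,\ldots,I_k$, and a threshold $1\le\mu\le n$. Put $H=\bigcup_j I_j$ and $M=n+m$. We treat $k$ as a constant; all running times are linear in it. Arithmetic has unit cost, and $\tilde O$ hides polylogarithmic factors.

Each edge $e$ is *live* independently with probability $w(e)$, and *dead* otherwise. An edge of probability one is *sure*. Let $\omega$ be the graph of live edges and $d_\omega$ its distance function.

Our seeds $I$ and the competitors' seeds all start at time zero and advance one live edge per step. When a non-seed node is first reached, it forwards every influence that arrives at that moment and adopts one of them uniformly at random. Our seeds always count as ours.

The influence $\sigma(I)$ is the expected number of nodes that adopt our influence by the *horizon* $T$. The model of [1] is the case $T=n$. In the *variant with delays*, each edge takes a given positive integer time, polynomial in $n$, and the horizon is the sum of all delays. Delays are present only where stated.

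Let $Q^*$ minimize $c(Q)=\sum_{v\in Q}c(v)$ subject to $\sigma(Q)\ge\mu$, and let $\mathrm{OPT}=c(Q^*)$. The marginal gain of a node is
$$p(I,v)=\sigma(I\cup\{v\})-\sigma(I).$$
Since $\sigma(I)\ge|I|$, we have $|Q^*|\le\lceil\mu\rceil\le2\mu$.

**Definition 1** *The radius $r$ of a node $u$ in $\omega$ is defined as follows. If $u\in H$, then $r=0$. Otherwise let $t=d_\omega(H,u)$. If $t>T$, then $r=T$. If $t\le T$ and exactly $j$ competitors are at distance $t$, then $r=t$ with probability $1/(j+1)$, and $r=t-1$ otherwise.*

The next lemma restates [1, Theorem 1], with a horizon and with the tie weight replaced by a coin.

**Lemma 1** *For a uniformly random node $u$,*
$$\sigma(I)=n\Pr[d_\omega(I,u)\le r],\qquad p(I,v)=n\Pr[d_\omega(v,u)\le r<d_\omega(I,u)].\tag{1}$$

**Proof** By induction on time, a non-seed node receives exactly the influences of the parties nearest to it in $\omega$. Given $\omega$, it therefore adopts ours by time $T$ with probability $\Pr[d_\omega(I,u)\le r\mid\omega,u]$. This expression equals one for $u\in I$ and zero for $u\in H\setminus I$. Summing over $u$ gives the first identity, and the second follows. □

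Thus $\sigma$ is monotone, submodular and subadditive. We also use the following consequence of the distance rule. If one party reaches a node strictly before another, the later party gains nothing from any route through that node.

## IV. The Proposed Approach

The algorithm consists of an estimator for all marginal gains at once, and a greedy procedure that calls it only polylogarithmically often.

**Definition 2** *An estimator with floor $F$ takes a set $I$ and parameters $\varepsilon,\zeta\in(0,1/2]$. With probability at least $1-\zeta$, it returns for $x=\sigma(I)$ and for every $x=p(I,v)$ a number $\hat x$ satisfying*
$$|\hat x-x|\le\varepsilon\max\{x,F\}.\tag{2}$$

### A. Recombined Reverse Influence Estimation

By (1), floor one requires detecting events of probability about $1/n$. Such events matter even when $T$ and $w_0$ are constants. For example, a cheap seed may win a large audience only when the competitor fails on $\log n$ routes simultaneously.

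To avoid searching $n$ independent graphs, we divide the edges into random blocks and draw a few versions of each block. Combining these versions yields very many graphs. A path of at most $T$ edges meets at most $T$ blocks, so short distances in all these graphs can be read from one small table.

Suppose that $w(e)\ge w_0$ for every edge, where $w_0\le1/2$. First make every edge with $w(e)>1-\varepsilon/(4nm)$ sure. This changes each quantity in (1) by at most $\varepsilon/4$.

Next, replace each edge with $1/2<w(e)<1$ by $j=\lceil\log_2(1/(1-w(e)))\rceil$ parallel edges of probability $1-(1-w(e))^{1/j}\in[1/4,1/2]$. This preserves the joint distribution of distances and enlarges the graph by a logarithmic factor. Both states of every non-sure edge now have probability at least $\nu=w_0/2$.

For a parameter $\delta\in(0,1]$, set
$$h=\left\lceil\frac{2}{\nu\delta}\right\rceil,\qquad L=hT,\qquad s=\left\lceil h\,n^{\delta/T}\right\rceil.\tag{3}$$

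**Definition 3** *Assign each non-sure edge independently and uniformly to one of $L$ blocks. Draw $s$ independent versions of the live edges of each block. For $x\in[s]^L$, let $\omega_x$ consist of the sure edges and version $x_j$ of block $j$ for every $j$. A cell consists of the sure edges and one version of each of $T$ distinct blocks. The cells of $x$ are the $\binom LT$ cells whose versions agree with $x$.*

For every set $S$ and every $t\le T$,
$$d_{\omega_x}(S,u)\le t\iff d_C(S,u)\le t\ \text{ for some cell $C$ of $x$}.\tag{4}$$

**Algorithm 1: One trial of the estimator, for a set $I$**

1. Draw the blocks and their versions. In every cell, run breadth-first search to depth $T$ from each of $I,I_1,\ldots,I_k$.
2. For $i=1,\ldots,n$, draw $u_i\in V$ and $x^i\in[s]^L$ independently and uniformly. Using (4), draw the radius $r_i$ of $u_i$ in $\omega_{x^i}$. Call $i$ *uncovered* if $d_{\omega_{x^i}}(I,u_i)>r_i$.
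3. Build an acyclic graph with a node $(C,y,t)$ for every cell $C$, node $y$ and $0\le t\le T$. Join $(C,y,t)$ to $(C,y',t+1)$ if $y'=y$ or $(y,y')\in C$.
4. For each $v\in V$, add a source joined to every $(C,v,0)$. For each uncovered $i$, add a marked sink with an edge from $(C,u_i,r_i)$ for every cell $C$ of $x^i$.
5. For each source $v$, estimate the number of marked sinks it reaches. Return these estimates and the number of covered indices.

By (4), source $v$ reaches sink $i$ exactly when
$$d_{\omega_{x^i}}(v,u_i)\le r_i<d_{\omega_{x^i}}(I,u_i).$$
Step 5 uses Cohen's theorem [18]: in a directed graph of size $N$, the number of marked nodes reachable from every node can be estimated within a factor $1\pm\varepsilon$, with high probability, in total time $\tilde O(N/\varepsilon^2)$.

### B. The Selection Algorithm

Let $\varepsilon,\eta\in(0,1/2]$, and set
$$\xi=\frac{\varepsilon\eta}{100},\qquad \ell=\Big(1+\frac\varepsilon3\Big)\ln\frac1\eta,\qquad P=1+\Big\lceil\frac1\xi\ln\frac1\xi\Big\rceil .$$
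The *test times* are the numbers $t_j=(1+\xi)^j\xi/(nP)$, $j\ge0$, that lie below one. Each call to the estimator uses accuracy $\xi^2$ and fresh randomness.

**Algorithm 2: One greedy pass, for a guess $B$ of OPT**

1. Set $Q=\emptyset$.
2. For $i=0,\ldots,P-1$, run the following phase with $\lambda=(1-\xi)^i\mu/B$.
   - Declare every $v\notin Q$ with $c(v)\le B$ eligible, and give it an independent uniform arrival time in $[0,1]$. Sweep time from 0 to 1.
   - At each test time, call the estimator on $Q$. A node with $\hat p(Q,v)<\tau_v:=\max\{\lambda c(v),\xi F\}$ *fails* and is ineligible for the rest of the phase.
   - When an eligible node arrives, add it to $Q$. If now $c(Q)\ge\ell B$, return $Q$.
3. Return $Q$.

A set is *accepted* if a fresh estimate of its influence is at least $(1-\eta+5\xi)\mu$.

The full algorithm sorts the nodes by increasing cost. By binary search, it finds an accepted prefix whose predecessor is rejected. Let $c_0$ be the cost of the last node in this prefix. For every $B=(1+\varepsilon/3)^jc_0$ in $[c_0,2nc_0]$, it makes $\lceil\log_2(2n)\rceil$ passes. It outputs the cheapest accepted set among their results and the prefix.

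## V. Theoretical Studies

### A. Approximation Guarantee

**Theorem 1** *Suppose that the floor satisfies $F|Q^*|\le\mu$. The selection algorithm makes $\mathrm{poly}(\log n,1/\varepsilon,1/\eta)$ estimator calls, with $\tilde O(n)$ further work per call. With probability at least $1-1/n$, its output satisfies*
$$\sigma(Q)\ge(1-\eta)\mu,\qquad c(Q)\le(1+\varepsilon)\Big(1+\ln\frac1\eta\Big)\mathrm{OPT}.\tag{5}$$

The proof is in the Appendix. The floor $F=1/2$ is always admissible, and it is obtained from floor one by halving the accuracy parameter.

### B. Estimation Error

Theorem 3 of [1] asserts a purely relative error bound, with no floor. Its proof uses $p(I,v)\ge1$ for $v\notin I$. That inequality can fail when $I$ already wins $v$ with high probability. The following observation shows that some floor is unavoidable.

**Proposition 1** *Approximating $p(I,v)$ within a factor of two is NP-hard, even with one competitor.*

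**Proof** Given a directed graph with $m$ edges and nodes $a,v$, it is NP-hard to compute the least number $j$ of edges whose removal makes $d(a,v)>4$ [22]. Delete the edges leaving $v$, and let every other edge be dead with probability $q=4^{-m}$. Add a competitor with a new sure path of five edges to $v$, and take $I=\{a\}$.

Given $\omega$, the gain from $v$ is zero if $d_\omega(a,v)\le4$, and lies in $[1/2,1]$ otherwise. Hence $q^j/2\le p(I,v)\le2^mq^j$. For $m\ge4$, a factor-two estimate determines $j$. □

The samples in Algorithm 1 are dependent. To bound their correlation, call $(\omega,\omega')$ *$\rho$-correlated* if each edge independently has its state copied from $\omega$ to $\omega'$ with probability $\rho$, and is resampled otherwise.

**Lemma 2** *Let $f$ take values in $[0,1]$, with $\mathbb Ef\le b\le1$ and $b>0$. For a $\rho$-correlated pair,*
$$\mathbb E[f(\omega)f(\omega')]\le b^{\,2-2\rho/\nu}.$$

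**Proof** The cases $\rho=0$ and $\rho\ge\nu$ are immediate. Let $\mathcal N_\theta f(\omega)$ be the conditional mean of $f(\omega')$ for a $\theta$-correlated pair. The general hypercontractivity theorem [19, Ch. 10] applies to finite product spaces in which each outcome of each coordinate has probability at least $\nu$. It states that
$$\|\mathcal N_\theta f\|_2\le\|f\|_{q/(q-1)}\quad\text{for } q>2,\quad 0\le\theta\le(q-1)^{-1/2}\nu^{1/2-1/q}.$$
For $0<\rho<\nu$, take $q=1+\nu/\rho$ and $\theta=\sqrt\rho$. Then
$$\mathbb E[f(\omega)f(\omega')]=\|\mathcal N_{\sqrt\rho}f\|_2^2\le b^{\,2/(1+\rho/\nu)}\le b^{\,2-2\rho/\nu}.\qquad\square$$

**Theorem 2** *For horizon $T$, probabilities at least $w_0\le1/2$, and every $\delta\in(0,1]$, there is an estimator with floor one and running time*
$$\tilde O\!\left(\Big(\frac{C_0}{w_0\delta}\Big)^{2T}M\,n^\delta\,\varepsilon^{-4}\log\frac1\zeta\right),$$
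*where $C_0$ is an absolute constant.*

**Proof** Fix one of the events in (1) in the preprocessed network. Let $a$ be its probability and put $b=\max\{a,1/n\}$. Let $Y_i$ indicate this event for sample $i$, and let $Y=\frac1n\sum_iY_i$. Every $\omega_x$ has the correct distribution, so $\mathbb EY=a$.

Let $f(\omega)$ be the conditional probability of the event given $\omega$, averaged over the root and the tie coin. Fix $i\ne i'$. The number $J$ of coordinates on which $x^i$ and $x^{i'}$ agree is binomial with parameters $L$ and $1/s$.

Condition on $x^i$ and $x^{i'}$, but not on the blocks. Each non-sure edge independently lies in an agreeing block with probability $J/L$. The two graph samples are therefore exactly $(J/L)$-correlated. Since $b\ge1/n$, Lemma 2 and (3) give
$$\mathbb E[Y_iY_{i'}]\le b^2\,\mathbb E\,n^{2J/(\nu L)}\le b^2\Big(1+\frac{n^{\delta/T}}s\Big)^L\le b^2\Big(1+\frac1h\Big)^{hT}\le e^Tb^2 .$$
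The diagonal terms contribute $a/n\le b^2$ to $\mathbb EY^2$. Thus
$$\operatorname{Var}Y\le(1+e^T)b^2.$$

By Chebyshev's inequality, the mean of $O(e^T/\varepsilon^2)$ independent trials is within $\varepsilon b/8$ of $a$ with probability at least $7/8$. Run Step 5 with accuracy $\varepsilon/8$ and with failure probability at most $1/8$ over the whole group of trials. Take the median of $O(\log(n/\zeta))$ group means. After multiplying by $n$ and adding the preprocessing error, (2) holds for all $n+1$ quantities with probability at least $1-\zeta$.

The number of cells is
$$\binom LTs^T\le(eh)^T(2h)^Tn^\delta=(2eh^2)^Tn^\delta .$$
Each cell contributes $\tilde O(TM)$ to the searches and to the acyclic graph. The samples contribute $\tilde O(Tn\binom LT)$. Finally $h\le5/(w_0\delta)$, and multiplying by the cost of Step 5 and the number of trials gives the bound. □

For comparison, independent CRR sampling is also an estimator. By (1) and the Chernoff bound, $O(\varepsilon^{-2}(n/F)\log(n/\zeta))$ samples give floor $F\le n$. Each takes $\tilde O(M)$ time by a reverse shortest-path search, with or without delays.

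**Theorem 3** *Guarantee (5) can be achieved with probability at least $1-1/n$ in the following times, each up to a factor $\mathrm{poly}(1/\varepsilon,1/\eta)$.*

*(a) For any probabilities, horizon and delays: $\tilde O(Mnb/\mu)$ if a bound $|Q^*|\le b\le2\mu$ is given. In particular, $\tilde O(Mn)$ always suffices.*

*(b) For horizon $T$ and probabilities at least $w_0\le1/2$: $\tilde O\big((C_0/(w_0\delta))^{2T}Mn^\delta\big)$ for any $\delta\in(0,1]$. This is $M^{1+o(1)}$ when $T\log(1/w_0)=o(\log n)$ and $\delta$ is chosen suitably.*

**Proof** For (a), use Theorem 1 with independent sampling and $F=\mu/b$. For (b), combine Theorems 1 and 2. Under the last condition $T=o(\log n)$, so $\delta=T/\log n$ gives both $n^\delta=n^{o(1)}$ and $(C_0/(w_0\delta))^{2T}=n^{o(1)}$. □

Part (a) is the standard sampling bound and serves as the benchmark for the next section.

## VI. Lower Bounds

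An *$\alpha$-selector* is an algorithm that, with probability at least $2/3$, returns a set with $c(Q)\le\alpha\,\mathrm{OPT}$ and $\sigma(Q)\ge\mu/\alpha$. For fixed $\varepsilon,\eta$, guarantee (5) gives an $O(1)$-selector.

We say that selection *needs time $M^{\theta-o(1)}$* if for every $\delta>0$ there is $\gamma>0$ such that no $M^\gamma$-selector runs in time $O(M^{\theta-\delta})$. In the proofs, we may assume that $\delta$ is small.

Consider a directed graph with $N$ nodes and edges in total, divided into layers $V_1,\ldots,V_g$, whose edges go from each layer to the cyclically next one. We write $g$ for the cycle length because $k$ counts competitors. The following hypotheses are understood to cover randomized algorithms.

- **All-Nodes $k$-Cycle** [6, Hypothesis 1.3]. There is no $\delta>0$ such that, for every fixed $g\ge3$, one can decide in time $O(N^{2-\delta})$ whether *every* node of $V_1$ lies on a $g$-cycle.
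- **$k$-Cycle** [7]. The same statement holds with "some node" in place of "every node".
- **Combinatorial BMM**, in its equivalent triangle form [8]. For no $\delta>0$ does a combinatorial algorithm detect a triangle in an $N$-node graph in time $O(N^{3-\delta})$.

As usual, "combinatorial" informally excludes fast matrix multiplication. Algorithms 1 and 2 and all our reductions are combinatorial.

Each reduction builds a network with one competitor seed and with *candidate* nodes $v_1,\ldots,v_K$.

**Lemma 3** *Let $Z=M^{\Omega(1)}$, and suppose that some single node has influence at least $\mu$. Suppose also that either some candidate has influence at least $\mu$, or all candidates have influence $O(\mu/Z)$. For large $M$, costs can be assigned so that an optimal solution is a single node and a $Z^{1/3}$-selector distinguishes the two cases.*

**Proof** Put $\alpha=Z^{1/3}$. Give the candidates cost one and all other nodes cost $2\alpha$. In the first case, $\mathrm{OPT}=1$ and the output costs at most $\alpha$.

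In the second case, subadditivity shows that any $2\alpha$ or fewer candidates have influence $O(\alpha\mu/Z)<\mu/\alpha$. So the output costs more than $\alpha$, and $\mathrm{OPT}=2\alpha$ is attained by one node. □

We repeat each call $O(\log N)$ times and take the majority answer. A *link* of length $t$ is a path of $t$ sure edges with new interior nodes. A *follower* of a node is a new node with a single sure edge from it.

For the cycle problems, redirect the edges leaving $V_g$ to a copy $V_1'$ of $V_1$, and make all edges sure. Call the result $\Gamma$. Every path from $V_1$ to $V_1'$ has length $g$, and $a$ lies on a $g$-cycle exactly when it reaches its copy $a'$. We process $V_1$ in batches $a_1,\ldots,a_K$, repeating nodes to fill the last batch.

### A. Optimality of Reverse Sampling

**Theorem 4** *Assume the All-Nodes $k$-Cycle hypothesis. For each $\beta\in[1/2,1)$, selection needs time $M^{2-\beta-o(1)}$. This holds on instances with one competitor seed, $m=O(n)$, $\mu=\Theta(n^\beta)$, all probabilities at least $1/2$, and a single-node optimum. With delays, it holds for each $\beta\in(0,1)$.*

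Taking $\beta=1/2$ gives $M^{3/2-o(1)}$. With delays, letting $\beta\to0$ gives $M^{2-o(1)}$. For each stated $\beta$, Theorem 3(a) with $b=1$ matches the exponent.

**Proof** Set
$$Z=N^{\min\{\beta,\delta\}/2},\qquad q=N^{\beta-1},\qquad K=\lfloor1/(qZ)\rfloor,\qquad\mu=qN/2.$$
Add to $\Gamma$ a *spine* $x_0,x_1,\ldots,x_K$, whose edges $e_i=(x_{i-1},x_i)$ have probability $1-q$. The competitor's seed is $x_0$, and $x_K$ has $N$ followers. Put $\Delta_i=3K+g+2i$. For each $i\in[K]$, add these links:

| From | To | Length |
|---|---|---|
| $x_{i-1}$ | $a_i$ | $3(K-i)+1$ |
| $a_i'$ | $x_i$ | $5i$ |
| $x_0$ | $x_i$ | $i+\Delta_i+2$ |
| $v_i$ | $x_i$ | $i+\Delta_i+1$ |

For $\beta\ge1/2$, the size is $\Theta(N+K^2)=\Theta(N)$.

Define the *lag* of an arrival at $x_j$ as its time minus $j$. Spine edges preserve lag, and candidate $v_r$ arrives at $x_r$ with lag $\Delta_r+1$. A *detour* $(i,j)$ goes from $x_{i-1}$ through $a_i$, $\Gamma$ and $a_j'$ to $x_j$. It increases the lag by
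$$3(K-i)+1+g+5j-(j-i+1)=3K+g-2i+4j>0.\tag{6}$$
This equals $\Delta_r$ for $(i,j)=(r,r)$. It is at least $\Delta_r+2$ for every other pair with $i\le r\le j$.

*Suppose that $a_r$ does not reach $a_r'$.* With probability at least $q(1-Kq)\ge q/2$, edge $e_r$ is the only dead spine edge. Every competitor route to $x_K$ must then pass from a spine index below $r$ to an index $j\ge r$. It does so either by a link from $x_0$ or by a detour $(i,j)\ne(r,r)$ with $i\le r\le j$. In both cases its lag is at least $\Delta_r+2$.

Candidate $v_r$ follows the spine to $x_K$ with lag $\Delta_r+1$ and wins all followers. Hence $\sigma(\{v_r\})\ge\mu$.

*Suppose that every $a_i$ reaches $a_i'$.* Fix $r$. If $e_r$ is live, the competitor reaches $x_r$ with lag at most $\Delta_{r-1}+2=\Delta_r$, or with lag zero when $r=1$. If $e_1,\ldots,e_{r-1}$ are all live, detour $(r,r)$ gives it lag at most $\Delta_r$. In either case it reaches $x_r$ before $v_r$ does.

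So $v_r$ gains something beyond its own link only when $e_r$ and an earlier spine edge are both dead. Therefore
$$\sigma(\{v_r\})\le O(K)+Kq^2n=O(\mu/Z),\tag{7}$$
where we used $K\le N^{1-\beta}/Z\le N^\beta/Z$.

The single node $x_K$ has influence at least $\mu$, so Lemma 3 applies. For small $\gamma$, an $M^\gamma$-selector thus decides whether a batch contains a node on no $g$-cycle. There are $O(N/K)=O(N^\beta Z)$ batches. A running time of $O(M^{2-\beta-\delta})$ would solve the All-Nodes problem in time
$$\tilde O(N^{2-\delta}Z)\le\tilde O(N^{2-\delta/2})$$
for every fixed $g$, contradicting the hypothesis.

With delays, each link is a single edge. The size is then $\Theta(N+K)=\Theta(N)$, and the term $O(K)$ in (7) becomes one. Since $Z\le N^\beta$, the argument works for every $\beta\in(0,1)$. □

The All-Nodes hypothesis has been studied less than the ordinary $k$-Cycle hypothesis. A different construction, given in the Appendix, obtains a superlinear bound from the latter.

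**Theorem 5** *Under the $k$-Cycle hypothesis, selection needs time $M^{5/4-o(1)}$, with one competitor seed and without delays.*

### B. Sharpness of the Almost Linear Range

Theorem 4 uses long paths. The next construction needs only short ones. A single failure of the competitor opens both an entrance and the matching exit, and this lets a cascade test for a triangle.

**Theorem 6** *Assume the combinatorial BMM hypothesis, and fix $0<\beta<1/3$. Let $T=T(n)\ge8$ and $w_0=w_0(n)\le1/2$ be efficiently computable and satisfy $w_0^{-(T-7)}\ge n^\beta$ for all large $n$. Then combinatorial selection needs time $M^{1+\beta-o(1)}$. This holds with one competitor seed, on networks in which all probabilities are at least $w_0$ and every path has at most $T$ edges.*

**Proof** Let $G_0$ be an undirected simple graph on $N$ nodes. We build a network padded with isolated nodes to $n=3N^2$. Set
$$K=\lfloor N^{2\beta}\rfloor,\qquad Z=N^{(1-3\beta)/2},\qquad q=\frac1{KZ},\qquad A=\Big\lceil\frac{N^2}K\Big\rceil,\qquad\mu=\frac{qA}{3K}.$$
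For large $N$, we have $KZ\le N$ and $\mu\ge Z^3/3$.

Take two copies $U,U'$ of the nodes of $G_0$, with a sure edge from $U$ to $U'$ for every ordered adjacent pair. Let $x_0$ be the competitor's seed. For the $i$-th node of a batch of $K$ nodes of $G_0$, add:

- an entrance $a_i$ with sure edges to that node's neighbors in $U$;
- an exit $a_i'$ with sure edges from its neighbors in $U'$, and with $A$ followers;
- a node $y_i$, with an edge $(x_0,y_i)$ of probability $1-q$;
- a node $z_i$, sure edges $(y_i,z_i)$ and $(y_i,a_i')$, and a link of length three from $v_i$ to $z_i$;
- an *entry path* from $z_i$ to $a_i$ with $t=\min\{T-7,\lceil\log_2K\rceil\}$ edges, each of probability $K^{-1/t}$.

Each entry path is entirely live with probability $1/K$. The assumption on $w_0$ ensures that $K^{-1/t}\ge w_0$. Every path in the network has at most $t+7\le T$ edges, and $M=\Theta(N^2)$. The entrance $a_i$ reaches $a_i'$ exactly when the corresponding node lies in a triangle.

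*Suppose that $a_i$ reaches $a_i'$.* Consider the event that $(x_0,y_i)$ is dead and that the $i$-th entry path is the only entirely live one. Its probability is
$$\frac qK\Big(1-\frac1K\Big)^{K-1}\ge\frac q{3K}.$$
On this event the competitor never reaches $a_i'$, while $v_i$ does. Hence $\sigma(\{v_i\})\ge\mu$.

*Suppose that $a_i$ does not reach $a_i'$.* If $(x_0,y_i)$ is live, the competitor reaches $z_i$ at time two, before $v_i$. So $v_i$ gains something beyond $a_i$ only if this edge is dead and its entry path is live. This has probability $q/K$.

To gain followers of an exit $a_j'$, necessarily with $j\ne i$, it also needs the independent event that $(x_0,y_j)$ is dead. Consequently
$$\sigma(\{v_i\})\le t+4+\frac qK\big(2N+K+KAq\big)=O(\mu/Z).$$
Here $t+4=O(\log N)$, $N/A\le K/N\le1/Z$, and $Kq=1/Z$.

Any exit has influence at least $\mu$, so Lemma 3 applies. A selector with running time $O(M^{1+\beta-\delta})$, applied to $\lceil N/K\rceil$ batches, would detect a triangle in time $\tilde O(N^{3-2\delta})$. □

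If $T\ge8$, then $T-7\ge T/8$. Thus $T\log(1/w_0)=\Omega(\log n)$ implies the assumption of Theorem 6 for some $\beta>0$. Together with Theorem 3(b), this locates the boundary of almost linear time for combinatorial algorithms at $T\log(1/w_0)\asymp\log n$.

Taking $T=8$, $w_0=n^{-\beta}$ and $\beta\to1/3$ gives the bound $M^{4/3-o(1)}$. The horizon is never binding in these networks, so Theorem 6 also applies to the unrestricted model of [1].

## VII. Conclusion

Under any one of three fine-grained hypotheses, the nearly linear running time known for ordinary influence maximization does not extend to minimum cost seed selection with a competitor. For the BMM hypothesis, this conclusion concerns combinatorial algorithms. Under the All-Nodes hypothesis, reverse sampling has the optimal exponent when edges have delays. Without delays, it has the optimal exponent for sparse instances with single-node optima and thresholds $n^\beta$, $1/2\le\beta<1$. When $T\log(1/w_0)=o(\log n)$, recombining samples gives almost linear time.

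Two questions remain open. First, without delays and for unrestricted thresholds, we have placed the exponent only between $3/2$ and $2$. The obstacle in our construction is that a candidate wins every node of its own link, which forces $\mu\ge K$. Second, the hardness side of the boundary in Theorem 6 is proved only for combinatorial algorithms.

## Appendix

**Proof of Theorem 1** Choose $\zeta$ so that all estimator calls satisfy (2) together with probability at least $1-1/(2n)$. For the analysis, replace the output of any inaccurate call by the exact values. This changes the execution with probability at most $1/(2n)$, so we may assume that every call is accurate.

The error in $\hat p(Q,v)$ is at most $\xi\max\{p(Q,v),\tau_v\}$. Hence:

- a node with $p(Q,v)<(1-\xi)\tau_v$ fails its next test;
- a node that fails has $p(Q,v)\le\tau_v/(1-\xi)$.

Both inequalities persist as $Q$ grows. Since $F\le\mu$, every accepted set has influence at least $(1-\eta)\mu$. Every set with influence at least $(1-\eta+10\xi)\mu$ is accepted.

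*The guess.* The empty prefix is rejected and the full prefix is accepted, so the binary search is well defined. The rejected predecessor has influence below $\mu$, which implies $\mathrm{OPT}\ge c_0$.

If $\mathrm{OPT}\ge nc_0$, the accepted prefix already satisfies (5). Otherwise some guess satisfies $\mathrm{OPT}\le B\le(1+\varepsilon/3)\mathrm{OPT}$. Fix this guess. Every pass with it costs at most
$$(\ell+1)B\le(1+\varepsilon)(1+\ln(1/\eta))\mathrm{OPT}.$$
It remains to show that such a pass is accepted with probability at least $1/2$.

*Wasted cost.* Call the addition of $v$ *bad* if $p(Q,v)<(1-\xi)\tau_v$ at that moment, and *good* otherwise. Fix a phase, an eligible node $v$, and all randomness except the arrival time of $v$. Run the phase without that arrival. Let $\psi$ be the first time at which $v$ fails, the pass returns, or the phase ends. Let $\theta$ be the first time at which $p(Q,v)<(1-\xi)\tau_v$, with $\theta=1$ if there is none.

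The actual execution agrees with this one until $v$ arrives. So $v$ is added exactly when it arrives before $\psi$, and the addition is bad exactly when it arrives between $\theta$ and $\psi$. The spacing of the tests gives $\psi\le(1+\xi)\theta+t_0$, and hence
$$\max\{\psi-\theta,0\}\le\xi\psi+t_0.$$
Thus, in this phase,
$$\Pr[v\text{ is a bad addition}]\le\xi\Pr[v\text{ is added}]+t_0 .$$

Multiply by $c(v)\le B$ and sum over nodes and phases. The expected cost of bad additions is at most
$$\xi(\ell+1)B+nPt_0B=\xi(\ell+2)B\le4\xi\ell B.$$
With probability at least $1/2$, it is at most $8\xi\ell B$. Assume that this occurs.

*Progress.* Put $D(Q)=\max\{0,(1-2\xi)\mu-\sigma(Q)\}$. After a completed phase with parameter $\lambda$, each node of $Q^*$ has been added or has failed. Submodularity gives
$$\mu-\sigma(Q)\le\sum_{v\in Q^*}p(Q,v)\le\frac{\lambda B+\xi F|Q^*|}{1-\xi},$$
and therefore $D(Q)\le\lambda B/(1-\xi)$.

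It follows that $D(Q)\le\lambda B/(1-\xi)^2$ throughout the phase with parameter $\lambda$. This also holds in the first phase, where $\lambda B=\mu$. A good addition gains at least
$$(1-\xi)\lambda c(v)\ge(1-3\xi)D(Q)\,c(v)/B.$$
It therefore multiplies $D$ by at most $\exp(-(1-3\xi)c(v)/B)$. Bad additions do not increase $D$.

If all phases are completed, the last has $\lambda B\le\xi\mu$, so $D(Q)\le2\xi\mu$. Otherwise the good additions cost at least $(1-8\xi)\ell B$, and
$$D(Q)\le\mu e^{-(1-11\xi)\ell}\le\mu\eta^{1+\varepsilon/4}\le\mu\eta(1-\varepsilon/8).$$
In both cases $\sigma(Q)\ge(1-\eta+10\xi)\mu$, so the pass is accepted. All repetitions fail with probability at most $1/(2n)$.

Finally, there are $O(\varepsilon^{-1}\log n)$ guesses and $O(\log n)$ passes per guess. Each pass has $P$ phases with $O(\xi^{-1}\log(nP/\xi))$ tests each. This gives the stated number of calls. □

**Proof of Theorem 5** Set
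$$Z=\lceil N^{\delta/3}\rceil,\qquad K=\lfloor(N/Z)^{1/4}\rfloor,\qquad q=\frac1{KZ},\qquad A=NZ,\qquad\mu=\frac{qA}{6K}.$$
Then $\mu\ge K^2Z/6$.

Add to $\Gamma$ a spine $x_0,\ldots,x_K$ with edges $e_i$ of probability $1-q$. The competitor's seed is $x_0$, and $x_K$ has $A$ followers. Define $\theta_0=0$ and $\theta_i=\theta_{i-1}+3i+g+5$. For each $i\in[K]$, add:

- a link from $x_0$ to $x_i$ of length $\theta_i$;
- a node $z_i$, a sure edge $(x_i,z_i)$, and a link from $v_i$ to $z_i$ of length $\theta_{i-1}+3$;
- an *entry edge* $(z_i,a_i)$ of probability $1/K$;
- a link from $a_i'$ to $x_i$ of length $3i$.

There are $O(N+K^3)=O(N)$ nodes other than followers, and $M=\Theta(NZ)$. A route from $v_r$ that crosses $\Gamma$ once, leaves through $a_j'$ and then follows the spine reaches $x_K$ at time
$$\theta_{r-1}+4+g+3j+(K-j)=(\theta_r+K-r)+2(j-r)-1.\tag{8}$$

*Suppose that $a_r$ reaches $a_r'$.* With probability at least $q/(6K)$, edge $e_r$ is the only dead spine edge and $(z_r,a_r)$ is the only live entry edge. The competitor then reaches $z_r$ after $v_r$, so it gains nothing from routes through $\Gamma$.

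Its other routes to $x_K$ use a link to some $x_j$ with $j\ge r$. They arrive no earlier than
$$\theta_j+K-j\ge\theta_r+K-r.$$
By (8) with $j=r$, the candidate arrives first. Hence $\sigma(\{v_r\})\ge\mu$.

*Suppose that $a_r$ does not reach $a_r'$.* If $e_r$ is live, the competitor reaches $z_r$ by time $\theta_{r-1}+2$, before $v_r$. So $v_r$ gains something beyond $z_r$ only if $e_r$ is dead and its entry edge is live. This has probability $q/K$.

Suppose in addition that $e_{r+1},\ldots,e_K$ are live. The competitor then reaches $x_K$ by time $\theta_r+K-r$. Since $e_r$ is dead, any route from $v_r$ to $x_K$ leaves $\Gamma$ for the last time through some $a_j'$ with $j\ge r$.

If $j>r$, then (8) is a lower bound on its arrival time, and it is late. If $j=r$, the route must cross $\Gamma$ at least twice. This adds at least $g\ge3$ to (8), so it is again late.

Gaining followers therefore requires a further dead spine edge, and
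$$\sigma(\{v_r\})\le O(K^2)+\frac qK\big(O(N)+KqA\big)=O(\mu/Z).$$

The node $x_K$ has influence at least $\mu$, so Lemma 3 applies. A selector with running time $O(M^{5/4-\delta})$, applied to $O(N/K)$ batches, would detect a $g$-cycle in time
$$\tilde O(N^{2-\delta}Z^{3/2})=\tilde O(N^{2-\delta/2})$$
for every fixed $g$. □

## References

[1] W. Hong, C. Qian, and K. Tang, "Efficient minimum cost seed selection with theoretical guarantees for competitive influence maximization," *IEEE Transactions on Cybernetics*, 2021.

[2] Y. Zhu, D. Li, and Z. Zhang, "Minimum cost seed set for competitive social influence," in *Proc. INFOCOM*, 2016.

[3] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, "Maximizing social influence in nearly optimal time," in *Proc. SODA*, 2014.

[4] S. Seddighin, "Maximizing social influence in almost linear time," arXiv:2609.36236, 2026.

[5] Z. Zhang, "Budget-independent influence maximization in nearly linear time," arXiv:2609.23604, 2026.

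[6] A. Abboud, M. Dalirrooyfard, R. Li, and V. Vassilevska Williams, "On diameter approximation in directed graphs," arXiv:2307.07583, 2023.

[7] B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, and N. Wein, "Algorithms and hardness for diameter in dynamic graphs," in *Proc. ICALP*, 2019.

[8] V. Vassilevska Williams and R. Williams, "Subcubic equivalences between path, matrix, and triangle problems," *Journal of the ACM*, 2018.

[9] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *Proc. KDD*, 2003.

[10] S. Bharathi, D. Kempe, and M. Salek, "Competitive influence maximization in social networks," in *Proc. WINE*, 2007.

[11] T. Carnes, C. Nagarajan, S. M. Wild, and A. van Zuylen, "Maximizing influence in a competitive social network: A follower's perspective," in *Proc. ICEC*, 2007.

[12] A. Goyal, F. Bonchi, L. V. S. Lakshmanan, and S. Venkatasubramanian, "Approximation analysis of influence spread in social networks," arXiv:1008.2005, 2010.

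[13] Y. Lin and J. C. S. Lui, "Algorithmic design for competitive influence maximization problems," arXiv:1410.8664, 2014.

[14] G. Sadeh, E. Cohen, and H. Kaplan, "Sample complexity bounds for influence maximization," in *Proc. ITCS*, 2020.

[15] B. Peng, "Dynamic influence maximization," arXiv:2110.12602, 2021.

[16] N. Alon, R. Yuster, and U. Zwick, "Color-coding," *Journal of the ACM*, 1995.

[17] J. Kuntz, F. R. Crucinio, and A. M. Johansen, "Product-form estimators: Exploiting independence to scale up Monte Carlo," *Statistics and Computing*, 2022.

[18] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *Journal of Computer and System Sciences*, 1997.

[19] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[20] A. Badanidiyuru and J. Vondrák, "Fast algorithms for maximizing submodular functions," in *Proc. SODA*, 2014.

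[21] M. Fahrbach, V. Mirrokni, and M. Zadimoghaddam, "Submodular maximization with nearly optimal approximation, adaptivity and query complexity," in *Proc. SODA*, 2019.

[22] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, and M. Skutella, "Length-bounded cuts and flows," *ACM Transactions on Algorithms*, 2010.
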